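# A tight comparison of the bidirected and CKR relaxations for Multiway Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiway Cut problem asks for a cheapest set of edges that separates $k$ given terminals of an undirected graph from one another. Its *bidirected* linear programming relaxation depends on a permutation of the terminals. Chekuri, Gupta and Kumar [6] showed that this relaxation is never stronger than the geometric (CKR) relaxation of Călinescu et al. [4], and is sometimes weaker.

We determine how much weaker it can be. On every instance and for every permutation, its value is at least $2/3$ of the CKR value, and this constant is best possible as $k\to\infty$. We also construct instances on which every permutation loses a factor greater than $1.22$. Finally, we answer a question of [6] by showing that the best permutation is NP-hard to find, even within a factor $18/17-\epsilon$.

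## 1 Introduction

An instance of Multiway Cut consists of an undirected graph $G=(V,E)$, costs $c_e\ge0$ on its edges, and a set $S\subseteq V$ of $k\ge 2$ *terminals*. A solution is a set of edges meeting every path between two terminals, and $\mathsf{OPT}$ denotes the least cost of a solution. The problem is NP-hard already for three terminals [7].

The best approximation algorithms round the relaxation of Călinescu, Karloff and Rabani [4], which we call CKR. Its integrality gap is at most $1.2787$, by work of Brakensiek, Huang, Potechin and Zwick [2]. It is at least $1.2325$, by work of Chakarov and Makarychev [5]; see also [3].

Vazirani [11, Exercise 19.7] suggested another relaxation. Fix a permutation $\pi=(s_1,\dots,s_k)$ of the terminals, and replace every edge $e$ by two opposite arcs of cost $c_e$. Give the arcs nonnegative lengths so that every directed path from $s_i$ to $s_j$ with $i<j$ has length at least $1$. The least possible sum of cost times length is denoted $\mathsf{BiDir}_\pi$. By duality, it is the value of a maximum multiflow in which each terminal sends only to later terminals.

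Chekuri, Gupta and Kumar [6] proved that $\mathsf{BiDir}_\pi\le\mathsf{CKR}$ for every $\pi$. In the other direction, they gave trees on which a bad permutation makes $\mathsf{CKR}/\mathsf{BiDir}_\pi$ at least $4/3-o(1)$, and a graph on which the ratio is $18/17$ for every permutation. Comparison with the undirected distance relaxation bounds the ratio by $2-2/k$. They asked whether the integrality gap of BiDir is below $2$, what its exact value is, and whether the best permutation can be found in polynomial time. We know of no later published work on these questions.

Our results are as follows.

- On every instance and for every $\pi$, we have $\mathsf{CKR}\le\frac32\,\mathsf{BiDir}_\pi$. This is the main result, and it comes from an explicit map between solutions of the two relaxations.
- No constant below $3/2$ works for all $k$. It follows that $3/2$ is also the exact worst-case ratio between the values of two permutations.
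- There are instances on which $\mathsf{CKR}>1.22\,\mathsf{BiDir}_\pi$ for *every* $\pi$.
- For every $\epsilon>0$, it is NP-hard to find a permutation whose value is within a factor $18/17-\epsilon$ of the best. Under the Unique Games Conjecture, it is NP-hard to improve by any constant on the guarantee of a uniformly random permutation.

The two relaxations are therefore related by
$$\tfrac23\,\mathsf{CKR}\;\le\;\mathsf{BiDir}_\pi\;\le\;\mathsf{CKR},$$
and neither constant can be improved. As a consequence, the worst-case integrality gap of BiDir is exactly $3/2$ on instances where $G-S$ is a forest, and it is below $2$ in general. We do not determine the integrality gap on general graphs.

## 2 Notation and Preliminaries

Write $t_+=\max\{t,0\}$. Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$. An *embedding* is a map $z:V\to\Delta$ with $z(s_i)=e_i$. The value $\mathsf{CKR}$ is the least cost of an embedding when an edge $\{u,v\}$ is given length $\frac12\|z(u)-z(v)\|_1$.

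Extend the coordinates of a point $z\in\Delta$ periodically to all indices in $\mathbb Z$. A *lift* of $z$ is a sequence $(y_i)_{i\in\mathbb Z}$ with $y_i-y_{i-1}=z_i$. It is unique up to an additive constant and satisfies $y_{i+k}=y_i+1$. For points $z,z'$ with lifts $y,y'$, put
$$\kappa(z,z')=\max_i\,(y_i-y_i')-\min_i\,(y_i-y'_i).$$
This is Kuiper's distance between distributions on a circle [9]. Note that $\kappa(z,e_i)=1-z_i$. The next lemma is essentially contained in [6, Lemma 3.5].

**Lemma 2.1** *$\mathsf{BiDir}_\pi$ is the least cost of an embedding when an edge $\{u,v\}$ is given length $\kappa(z(u),z(v))$.*

**Proof:** Given feasible arc lengths $x$, let $F_v(0)=0$, $F_v(k)=1$, and
$$F_v(i)=\Big(1-\min_{j\le i}\operatorname{dist}_x(s_j,v)\Big)_+\qquad(0<i<k).$$
These numbers are the partial sums of a point $z(v)\in\Delta$, and feasibility gives $z(s_j)=e_j$. Every arc $(u,v)$ satisfies $F_u(i)-F_v(i)\le x(u,v)$ for all $i$. Hence $\kappa(z(u),z(v))\le x(u,v)+x(v,u)$.

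Conversely, given an embedding with partial sums $F_v$, set $x(u,v)=\max_{0\le i\le k}(F_u(i)-F_v(i))\ge0$. The lengths of two opposite arcs add up to the $\kappa$-length of their edge. A path from $s_i$ to $s_j$ with $i<j$ has length at least $F_{s_i}(i)-F_{s_j}(i)=1$. ∎

In particular, $\mathsf{BiDir}_\pi$ depends only on the cyclic order defined by $\pi$. We also need two observations used in [6].

- If graphs are glued together at their terminals, then each of $\mathsf{BiDir}_\pi$, $\mathsf{CKR}$ and $\mathsf{OPT}$ is the sum of its values on the pieces. Indeed, the pieces can be embedded or cut independently.
- Let $G$ be a rooted plane tree with unit costs whose leaves are the terminals, and let $\pi$ list them from left to right. Then $\mathsf{BiDir}_\pi=\mathsf{CKR}=\mathsf{OPT}=k-1$. Indeed, the $k-1$ directed paths joining consecutive leaves are arc-disjoint, and deleting $k-1$ leaf edges gives a multiway cut.

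## 3 Dependence on the Permutation

We start with the tree and the permutation for which [6] obtained the ratio $4/3$, and give a cheaper fractional solution.

**Theorem 3.1** *For $k=2^t$ there are a tree with $k$ terminals and permutations $\pi,\pi'$ such that*
$$\mathsf{BiDir}_\pi\le\frac{2(k^2-1)}{3k},\qquad \mathsf{BiDir}_{\pi'}=\mathsf{CKR}=\mathsf{OPT}=k-1 .$$
*Thus $\mathsf{CKR}/\mathsf{BiDir}_\pi\ge\frac{3k}{2(k+1)}$.*

**Proof:** Let $B_t$ be the complete binary tree with unit costs whose nodes at depth $d$ are the residue classes modulo $2^d$ in $\{1,\dots,k\}$. The children of a class are the two classes into which it splits. Let $\pi$ make the leaf $\{i\}$ the terminal $s_i$, and let $\pi'$ be a left-to-right order.

Embed each class $C$ as the uniform distribution on $C$. A child of $C$ contains every second element of $C$. The difference of the two distributions therefore alternates between $1/|C|$ and $-1/|C|$ along $C$, and the edge has $\kappa$-length $1/|C|$. The total length is
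$$\sum_{d=0}^{t-1}2^{d+1}\cdot\frac{2^d}{k}=\frac{2(k^2-1)}{3k}.\qquad∎$$

**A random permutation.** The permutation above was tailored to the tree. On a different tree, a substantial loss remains when the permutation is random.

**Theorem 3.2** *For $k=4N$ there is a tree $T_N$ with $k$ terminals such that $\max_\pi\mathsf{BiDir}_\pi=\mathsf{CKR}=\mathsf{OPT}=k-1$, while for a uniformly random $\pi$,*
$$\mathbb E\,\mathsf{BiDir}_\pi\le\Big(\frac{943}{1152}+o(1)\Big)k\qquad(N\to\infty).$$

**Proof:** Take $N$ disjoint copies of $B_2$ and join their roots to a new vertex $o$ by edges of unit cost. The leaves are the terminals, so the first assertion follows from Section 2.

Embed $o$ as the uniform distribution on all $k$ terminals. Consider one copy of $B_2$. Call its root $w$, and let the children of $w$ be $u$, with leaves $a,a'$, and $v$, with leaves $b,b'$. These four leaves divide the other terminals into four gaps in the cyclic order. Let $g_1,\dots,g_4$ be the masses that $z(o)$ gives to the gaps, taken consecutively. We bound the total length of the six edges of the copy and the edge $\{o,w\}$.

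*Case 1: the two pairs do not alternate.* We may assume that the cyclic order is $a,a',b,b'$, that the first gap lies between $a$ and $a'$, and that $\sigma=(g_1-g_3)/2\ge0$.

We use the following fact. If $z'$ arises from $z$ by moving mass forward around the cycle, and an amount $\phi_j\in[0,D]$ passes from position $j$ to position $j+1$, then $\kappa(z,z')\le D$. This holds because $z_j-z'_j=\phi_j-\phi_{j-1}$.

Obtain $z(w)$ from $z(o)$ by three forward moves:

1. move mass $\sigma$ from the first gap to $a'$;
2. move $(\sigma-g_2)_+$ of that mass, and all the mass of the second gap, to $b$;
3. move all the mass of the fourth gap to $a$.

The edge $\{o,w\}$ has length at most $\max\{\sigma,g_2,g_4\}$. All the mass of $z(w)$ lies in the cyclic intervals $[a,a']$ and $[b,b']$. Let these hold $M$ and $1-M$. The first gap now holds $g_1-\sigma=g_3+\sigma\le1-M$, and the third holds $g_3\le g_1-\sigma\le M$.

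Obtain $z(u)$ from $z(w)$ by moving all mass forward until it is at $a$ or $a'$. Define $z(v)$ in the same way using $b$ and $b'$. The edges $\{w,u\}$ and $\{w,v\}$ have lengths at most $1-M$ and $M$. The two leaf edges at $u$ have total length $1$, as do those at $v$. The total is therefore at most
$$3+\max\{g_2,\;g_4,\;|g_1-g_3|/2\}.\tag{3.1}$$

*Case 2: the two pairs alternate.* Let $i_1<\dots<i_4$ be the positions of the four leaves, and put $i_{h+4}=i_h+k$. The point $z(o)$ has the lift $y_j=j/k$. The set $J_h=\{j/k: i_h\le j<i_{h+1}\}$ has diameter $g_h$, with indices read modulo $4$.

Let $\eta_h$ be the midpoint of the smallest interval containing $J_h\cup(J_{h+2}-\frac12)$. Then $\eta_h\le\eta_{h+1}$ and $\eta_{h+2}=\eta_h+\frac12$. A point of $J_{h+2}$ exceeds a point of $J_h$ by an amount between $g_{h+1}$ and $1-g_{h+3}$. So this interval has length at most
$$D=\max\{\max_h g_h,\ \tfrac12-\min_h g_h\}.$$

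Let $z(w)$ have the lift equal to $\eta_h$ for $i_h\le j<i_{h+1}$. This lift is within $D/2$ of $j/k$ everywhere, so $\{o,w\}$ has length at most $D$. The point $z(w)$ gives the four leaves masses $\mu,\frac12-\mu,\mu,\frac12-\mu$ for some $\mu$.

Embed $u$ and $v$ as the uniform distributions on their own two leaves. Their edges to $w$ have lengths $\mu$ and $\frac12-\mu$ in some order, and each leaf edge has length $\frac12$. The total is at most
$$\tfrac52+\max\{\max_h g_h,\ \tfrac12-\min_h g_h\}.\tag{3.2}$$

Case 2 has probability $1/3$. Given the cyclic order of the four leaves, $(kg_1,\dots,kg_4)$ is uniform among nonnegative integer vectors with sum $k-4$. Hence $(g_h)$ converges in distribution to $(X_h/\sum_j X_j)$, where $X_1,\dots,X_4$ are independent exponentials of mean $1$. This normalized vector is independent of $\sum_jX_j$. The limiting mean of a continuous function of $g$ that is homogeneous of degree one is thus a quarter of its mean at $X$.

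The variables $X_2$, $X_4$ and $|X_1-X_3|/2$ are independent exponentials with rates $1,1,2$. Their maximum has mean
$$1+1+\tfrac12-\tfrac12-\tfrac13-\tfrac13+\tfrac14=\tfrac{19}{12}.$$
So the mean of (3.1) tends to $3+\frac{19}{48}$.

For (3.2), use the standard representation of exponential order statistics. There are independent exponentials $Y_1,\dots,Y_4$ of mean $1$ with
$$\min X_h=\tfrac{Y_1}4,\qquad \max X_h=\tfrac{Y_1}4+\tfrac{Y_2}3+\tfrac{Y_3}2+Y_4,\qquad \sum X_h=\sum Y_h .$$
Therefore
$$\max\Big\{\max X_h,\ \tfrac12\sum X_h-\min X_h\Big\}=\max X_h+\Big(\tfrac{Y_2}6-\tfrac{Y_4}2\Big)_+ ,$$
which has mean $\frac{25}{12}+\frac1{24}=\frac{17}8$. So the mean of (3.2) tends to $\frac52+\frac{17}{32}$.

Each of the $k/4$ copies thus contributes at most $\frac23\cdot\frac{163}{48}+\frac13\cdot\frac{97}{32}+o(1)=\frac{943}{288}+o(1)$ in expectation. ∎

**Finding a good permutation.** Call $\pi$ *$r$-approximate* if $r\cdot\mathsf{BiDir}_\pi\ge\max_{\pi'}\mathsf{BiDir}_{\pi'}$. The guarantee of a uniformly random permutation, in expectation, is
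$$\gamma=\sup_G\ \frac{\max_\pi\mathsf{BiDir}_\pi(G)}{\mathbb E_\pi\,\mathsf{BiDir}_\pi(G)},$$
where $G$ ranges over instances with $\mathsf{OPT}>0$. Theorem 3.2 gives $\gamma\ge1152/943>1.22$, and Theorem 4.1 below gives $\gamma\le3/2$.

**Theorem 3.3** *Let $\epsilon>0$, and let $k$ be part of the input.*

1. *It is NP-hard to find an $(18/17-\epsilon)$-approximate permutation, even when $G-S$ is a forest.*
2. *Assuming the Unique Games Conjecture, it is NP-hard to find a $(\gamma-\epsilon)$-approximate permutation.*

**Proof:** (1) An instance of Maximum Non-Betweenness is a collection of triples $(a,a',b)$ of variables, with weights summing to $1$. A linear order satisfies a triple if $b$ is not between $a$ and $a'$. Austrin, Manokaran and Wenner [1, Theorem 1.3] proved that for every $\delta>0$ it is NP-hard to distinguish optimum at least $1-\delta$ from optimum at most $2/3+\delta$.

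Take the variables and one new element $b'$ as terminals. For each triple, add a copy of $B_2$ with sibling pairs $\{a,a'\}$ and $\{b,b'\}$, and scale its costs by the weight of the triple. Before scaling, a copy has value at most $5/2$ if its pairs alternate, by Theorem 3.1. Otherwise its leaves are in a left-to-right order up to rotation, and its value is $3$.

Any permutation may be rotated so that $b'$ comes last. The pairs of a copy then alternate exactly when its triple is violated. So $\max_\pi\mathsf{BiDir}_\pi$ is at least $3(1-\delta)$ in the first case and at most $\frac{17}6+\frac\delta2$ in the second. The value of a given permutation can be computed in polynomial time, and the claim follows.

(2) Fix $m$ and a payoff $P$ with values in $[0,1]$ on the permutations of $m$ objects. An instance of the corresponding ordering problem is a weighted collection of $m$-tuples of variables. A linear order earns the weighted average of $P$ over the orders it induces on the tuples. Guruswami et al. [8] proved the following under the conjecture. For every $\delta>0$, given an instance with optimum at least $\max P-\delta$, it is NP-hard to find an order that earns at least $\mathbb EP+\delta$.

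Choose a fixed instance $G_0$ whose ratio in the definition of $\gamma$ exceeds $\gamma-\epsilon$, and let $P(\pi)$ be proportional to $\mathsf{BiDir}_\pi(G_0)$. Replace each tuple by a copy of $G_0$, scaled by its weight, with the variables of the tuple as terminals. By additivity, the value of BiDir on the resulting graph is proportional to the payoff of the order. Taking $\delta$ small proves the claim. ∎

A proof of the Unique Games Conjecture has been announced in [10]. We keep it as a hypothesis in part (2) and use it nowhere else.

## 4 Comparison with the CKR relaxation

We now show that the trees of Theorem 3.1 are asymptotically the worst instances.

**Theorem 4.1** *For every $k$ there is a map $\Phi:\Delta\to\Delta$ that fixes $e_1,\dots,e_k$ and satisfies*
$$\tfrac12\|\Phi(z)-\Phi(z')\|_1\le\tfrac32\,\kappa(z,z')\qquad\text{for all }z,z'\in\Delta .$$
*Consequently, $\mathsf{CKR}\le\frac32\,\mathsf{BiDir}_\pi$ for every instance and every permutation $\pi$.*

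The second assertion follows by applying $\Phi$ to an optimal embedding from Lemma 2.1.

The identity map is far from sufficient. For even $k$, the uniform distributions on the odd and on the even indices are at $\kappa$-distance $2/k$, while half their $\ell_1$ distance is $1$. The map must therefore shrink small coordinates. Ours does so by an amount that depends on the sizes of the nearby coordinates in the cyclic order.

### 4.1 The map

A lift $y$ of $z$ cuts the real line into intervals $[y_{i-1},y_i]$. Enlarge each one by a factor of three about its midpoint. The enlarged interval has endpoints and midpoint
$$L_i=y_{i-1}-z_i,\qquad R_i=y_i+z_i,\qquad m_i=\tfrac12(L_i+R_i).$$
Since $L_i+2R_i=3y_i$ and $2L_j+R_j=3y_{j-1}$, we have
$$L_i+2R_i\le2L_j+R_j\qquad\text{whenever } i<j.\tag{4.1}$$

Define
$$L_i^*=\min_{j\ge i}L_j,\qquad R_i^*=\max_{j\le i}R_j,$$
$$m_i^+=m_i+\tfrac12(L_i-L_i^*),\qquad m_i^-=m_i-\tfrac12(R_i^*-R_i).$$
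The extrema exist because $L_{j+k}=L_j+1$ and $R_{j+k}=R_j+1$. Both starred sequences are nondecreasing. Finally, set
$$f_i^+=\int_{R^*_{i-1}}^{R^*_i}(\theta-m_i^+)_+\,d\theta,\qquad f_i^-=\int_{L^*_i}^{L^*_{i+1}}(m_i^--\theta)_+\,d\theta,\qquad p_i=\tfrac12(f_i^++f_i^-).$$

The numbers $p_i$ are nonnegative, periodic in $i$, continuous in $z$, and independent of the choice of lift. Reflecting the line and reversing the indices exchanges $f^+$ with $f^-$. This is the symmetry to which we appeal below.

**Lemma 4.2** *For all $z\in\Delta$ we have $\sum_{i=1}^kp_i\le1$. If $z=e_i$, then $(p_1,\dots,p_k)=e_i$.*

**Proof:** Suppose first that every coordinate is at most $2/3$. If $f_i^+>0$, then $R_i^*=R_i$, so the integrand is at most $R_i-m_i=\frac32z_i\le1$. The ranges of integration have total length $1$ over a period. Hence $\sum_i f_i^+\le1$, and by symmetry $\sum_i f_i^-\le1$.

Now suppose that $z_i\ge2/3$. For $i<j<i+k$ we have $R_j\le y_i+2(1-z_i)\le R_i$, and symmetrically $L_j\ge L_{i+k}$. Thus $p_j=0$ for these $j$. Moreover $m_i^\pm=m_i$, and the two integrals for $i$ run over $[R_i-1,R_i]$ and $[L_i,L_i+1]$. This gives $p_i=(3z_i-1)/2$, which is at most $1$ and equals $1$ when $z_i=1$. ∎

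We may therefore define
$$\Phi(z)=\Big(p_1,\ \dots,\ p_{k-1},\ 1-\sum_{i<k}p_i\Big).$$
This is a point of $\Delta$, and $\Phi(e_i)=e_i$ for all $i$.

### 4.2 Bounding the stretch

Call $z$ *generic* if the numbers $L_i$ are distinct and the numbers $R_i$ are distinct. The uniform distribution is generic. Up to periodicity, only finitely many pairs of indices can give a tie. The nongeneric points of $\Delta$ therefore lie in finitely many hyperplanes, none of which contains $\Delta$.

Fix a generic point. We use the following notation.

- $n(i)$ is the index $j>i$ with the smallest $L_j$, and $q(i)$ is the index $j<i$ with the largest $R_j$.
- $\chi_i=1$ if both $L_i=L_i^*$ and $R_i=R_i^*$, and $\chi_i=0$ otherwise.
- $w_i^+$ is the length of the set $W_i=\{\theta\in[R^*_{i-1},R_i^*]:\theta>m_i^+\}$, on which the integrand of $f_i^+$ is positive. The length $w_i^-$ is defined in the same way from $f_i^-$.
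- $\alpha_i=(m_i^--L_{n(i)})_+$ if $L_i=L_i^*$, and $\alpha_i=0$ otherwise.
- $\beta_i=(R_{q(i)}-m_i^+)_+$ if $R_i=R_i^*$, and $\beta_i=0$ otherwise.

Since the starred sequences increase by $1$ over a period,
$$\sum_{i=1}^kw_i^+\le1,\qquad\sum_{i=1}^kw_i^-\le1.\tag{4.2}$$

Moving a single endpoint $L_j$ can change $p_i$ for many indices $i<j$. The next lemma lets us charge all these changes to the one length $w_j^+$.

**Lemma 4.3** *At a generic point, every $j\in\mathbb Z$ satisfies*
$$\sum_{i:\,n(i)=j}\big(2\alpha_i+(1-\chi_i)w_i^+\big)\le\chi_jw_j^+,\qquad \sum_{i:\,q(i)=j}\big(2\beta_i+(1-\chi_i)w_i^-\big)\le\chi_jw_j^- .$$

**Proof:** By symmetry it is enough to prove the first inequality. Call its left side $U$. The sum is empty unless $L_j=L_j^*$, so assume this.

Let $h$ be the largest index below $j$ with $L_h<L_j$. The indices $i$ with $n(i)=j$ are exactly $h,\dots,j-1$. For $h<i<j$ we have $L_i>L_j$, so $\alpha_i=0$ and $\chi_i=0$. For $h$ itself we have $L_h=L_h^*$. If $\chi_h=0$, then $R_h<R_h^*$, and so $w_h^+=0$. It follows that
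$$U=2\alpha_h+\sum_{h<i<j}w_i^+ .$$

Put $\xi=R_h^*$. Then
$$2(m_h^--L_j)=L_h+2R_h-\xi-2L_j .$$
By (4.1), this is at most $R_j-\xi$. Since $L_h<L_j$ and $R_h\le\xi$, it is also at most $\xi-L_j$. Thus
$$2\alpha_h\le\big(\min\{R_j-\xi,\ \xi-L_j\}\big)_+.\tag{4.3}$$

Now let $h<i<j$. Inequality (4.1) and $L_i>L_j$ give $R_i\le m_j$. We also have $m_i^+\ge L_i>L_j$ and $R^*_{i-1}\ge\xi$. If $w_i^+>0$, then $R_i^*=R_i$, and hence $W_i\subseteq[\max\{\xi,L_j\},\,m_j]$. The sets $W_i$ have disjoint interiors, so
$$\sum_{h<i<j}w_i^+\le\big(m_j-\max\{\xi,L_j\}\big)_+.\tag{4.4}$$

If $\xi\ge R_j$, then (4.3) and (4.4) give $U=0$, and we are done.

Otherwise $\xi\le R^*_{j-1}\le\max\{\xi,m_j\}\le R_j$. Hence $\chi_j=1$, $m_j^+=m_j$ and $w_j^+=R_j-\max\{\xi,m_j\}$. If $\xi\ge m_j$, the two bounds give $U\le R_j-\xi=w_j^+$. If $\xi<m_j$, they give
$$U\le(\xi-L_j)_++m_j-\max\{\xi,L_j\}=m_j-L_j=w_j^+.\qquad∎$$

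Next let the lift $y$ move linearly with time, and denote derivatives by dots.

**Lemma 4.4** *Suppose that $|\dot L_i|\le1$ and $|\dot R_i|\le1$ for all $i$. Then at a generic point, $\sum_{i\in A}\dot p_i\le1$ for every $A\subseteq\{1,\dots,k\}$.*

**Proof:** Put $\lambda_i=1+\dot L_i$ and $\rho_i=1-\dot R_i$. These numbers lie in $[0,2]$. We claim that
$$\dot f_i^+\le w_i^+-\tfrac12\chi_iw_i^+\lambda_i+\tfrac12(1-\chi_i)w_i^+\lambda_{n(i)}+\beta_i\,\rho_{q(i)},\tag{4.5}$$
$$\dot f_i^-\le w_i^--\tfrac12\chi_iw_i^-\rho_i+\tfrac12(1-\chi_i)w_i^-\rho_{q(i)}+\alpha_i\,\lambda_{n(i)}.\tag{4.6}$$
By symmetry it suffices to check (4.5).

If $R_i<R_i^*$, then $f_i^+$ vanishes near the point and $w_i^+=\beta_i=0$, so (4.5) holds. If $R_i=R_i^*$, then near the point
$$f_i^+=\tfrac12(R_i-m_i^+)_+^2-\tfrac12(R_{q(i)}-m_i^+)_+^2 .$$
This function is differentiable. Since $(R_i-m_i^+)_+=w_i^++\beta_i$, we get
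$$\dot f_i^+=w_i^+(\dot R_i-\dot m_i^+)+\beta_i(\dot R_i-\dot R_{q(i)}).$$
The second term is at most $\beta_i\rho_{q(i)}$. For the first term there are two cases.

- If $\chi_i=1$, then $R_i-m_i^+=\frac12(R_i-L_i)$, whose derivative is at most $1-\frac12\lambda_i$.
- If $\chi_i=0$, then $R_i-m_i^+=\frac12(R_i-2L_i+L_{n(i)})$, whose derivative is at most $1+\frac12\lambda_{n(i)}$.

This proves the claim.

The right sides of (4.5) and (4.6) are nonnegative, because $\lambda_i,\rho_i\in[0,2]$. So $2\sum_{i\in A}\dot p_i$ is at most the sum of both right sides over *all* $i=1,\dots,k$. Use periodicity to collect terms in this sum. The coefficient of $\lambda_j$ is
$$-\tfrac12\chi_jw_j^++\tfrac12\sum_{i\in\mathbb Z:\,n(i)=j}\big(2\alpha_i+(1-\chi_i)w_i^+\big),$$
which is at most $0$ by Lemma 4.3. The same lemma shows that the coefficient of $\rho_j$ is at most $0$. What remains is $\sum_{i=1}^k(w_i^++w_i^-)$, and this is at most $2$ by (4.2). ∎

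**Proof of Theorem 4.1:** By continuity we may assume that $z$ is generic and $z'\neq z$. Choose lifts $y,y'$ with $|y_i-y_i'|\le\frac12\kappa(z,z')$ for all $i$, which is possible by adding a constant to one of them.

Move linearly from $y$ to $y'$ in time $\frac32\kappa(z,z')$. Each $y_i$ then has speed at most $1/3$. Hence $L_i=2y_{i-1}-y_i$ and $R_i=2y_i-y_{i-1}$ have speed at most $1$.

All but finitely many points of this segment are generic. Integrating Lemma 4.4 along it, once in each direction, gives
$$\Big|\sum_{i\in A}\big(p_i(z)-p_i(z')\big)\Big|\le\tfrac32\,\kappa(z,z')\qquad\text{for all }A\subseteq\{1,\dots,k\}.$$

Half the $\ell_1$ distance between two distributions is the largest absolute difference between the masses they give to a set $A$. By passing to the complement we may take $k\notin A$, and on such a set $\Phi$ agrees with $p$. ∎

### 4.3 Consequences

**Corollary 4.5**

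1. *Every instance satisfies $\mathsf{BiDir}_{\pi'}\le\frac32\,\mathsf{BiDir}_\pi$ for all $\pi,\pi'$. No smaller constant works for all $k$, even on trees.*
2. *The supremum of $\mathsf{OPT}/\mathsf{BiDir}_\pi$, over all permutations and all instances in which $G-S$ is a forest, is exactly $3/2$.*
3. *Every instance satisfies $\mathsf{OPT}\le1.9181\,\mathsf{BiDir}_\pi$ for all $\pi$.*

**Proof:** Part (1) follows from Theorems 3.1 and 4.1 and the inequality $\mathsf{BiDir}_{\pi'}\le\mathsf{CKR}$ of [6, Theorem 4.1]. Part (3) follows from Theorem 4.1 and the bound $\mathsf{OPT}\le1.2787\,\mathsf{CKR}$ of [2].

Part (2) follows from Theorems 3.1 and 4.1 once we know that $\mathsf{CKR}=\mathsf{OPT}$ on these instances. This is stated without proof in [6] for the case that $G-S$ is a tree, and a standard coupling argument gives it. Take an optimal CKR embedding $z$ and root each component of $G-S$. Draw a label for each root $v$ from $z(v)$. Then label each child, given the label of its parent, according to a maximal coupling of their distributions. Give $s_i$ the label $i$. The ends of each edge $\{u,v\}$ of $G$ get different labels with probability exactly $\frac12\|z(u)-z(v)\|_1$, so the resulting multiway cut has expected cost $\mathsf{CKR}$. ∎

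Finally, a loss of more than $1.22$ can be forced on all permutations at once. We use the gluing idea of [6, Theorem 4.5], where the ratio obtained is $18/17$.

**Theorem 4.6** *For every $\epsilon>0$ there is an instance with unit costs, in which $G-S$ is a forest, such that every permutation $\pi$ satisfies*
$$\mathsf{OPT}=\mathsf{CKR}\ge\Big(\frac{1152}{943}-\epsilon\Big)\mathsf{BiDir}_\pi>0 .$$

**Proof:** Let $|S|=k=4N$. For each of the $k!$ bijections between the leaves of $T_N$ and $S$, attach a copy of $T_N$ to $S$ by that bijection. By additivity, $\mathsf{OPT}=\mathsf{CKR}=k!\,(k-1)$.

A permutation of $S$ induces each order of the leaves of $T_N$ on exactly one copy. Its value is therefore $k!$ times the expectation in Theorem 3.2. Taking $N$ large completes the proof. ∎

## 5 Discussion

Theorems 3.1 and 4.1 settle the worst-case comparison of the two relaxations when $k$ is unbounded. For a fixed power of two, we do not know whether the ratio $3k/(2(k+1))$ is the largest possible. At $k=4$ it equals the value $6/5$ found in [6].

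The map $\Phi$ produces a fractional solution, and the bound in Corollary 4.5(3) pays separately for rounding it. Is the integrality gap of BiDir equal to $3/2$ on general graphs as well? For the best permutation, the worst-case value of $\mathsf{CKR}/\max_\pi\mathsf{BiDir}_\pi$ lies between $1152/943$ and $3/2$, and so does the threshold $\gamma$ of Theorem 3.3. What are these two constants, and are they equal?
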